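# Dimension-Free Evaluation Bounds for Functions with Conic-Like Curvature

Claude

*Autonomous unpublished manuscript*

**Abstract.** Parallel to its singular hyperplane, a normalized conic function has the same curvature in all directions, although this curvature varies without bound from point to point. This paper considers $C^2$ functions on $\mathbb R^n$ or a half space, with closed convex level sets and no critical points except minimizers, which have a weaker property: at each point, the Hessian has condition number at most $\kappa$ on some subspace of codimension at most $m$. The subspace, the size of the Hessian on it, and the rest of the Hessian may vary arbitrarily. Each bounded level set above the minimum is shown to be round to within a factor $O(m^{11/2}\sqrt\kappa)$, apart from $O(m)$ directions. A deterministic algorithm then finds a point as good as the worst point of any ball of radius $r$ centered within $R$ of its start, using $\kappa\,\mathrm{poly}(m,\log(R/r))$ function and gradient evaluations for every $n$. Only evaluations are counted. For $r\le R/\kappa$ and large $n$, no deterministic algorithm can avoid the factor $\kappa$.

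## 1. Introduction

Most linear convergence rates which do not depend on the number of variables compare the Hessian of the objective function, everywhere, with one fixed matrix. For quadratics less is needed, since conjugate gradient algorithms tolerate a few eigenvalues far from the rest [1], [13]. Davidon [3] observed that exponential and penalty functions have far from constant Hessians, and proposed fitting them with conic functions. Each of these with a unique minimizer is, up to an additive constant, affinely equivalent to

$$f(x)=\frac12\frac{x^Tx}{(1-a^Tx)^2}.\tag{1.1}$$

In directions orthogonal to $a$, the Hessian of (1.1) is the unit matrix times a factor which takes every positive value. This paper asks whether such behavior, required only at each point separately, is enough to make minimization easy. It shows that it is: the number of evaluations is independent of $n$ and polynomial in the number of correct digits.

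Some reasons for studying this class of functions are:

1) It is preserved by collinear scalings of the domain whose Jacobian is orthogonal at one point, and by monotone changes of the range, with at most one more exceptional direction in each case. Convexity and uniform Hessian bounds are preserved by neither.

2) It contains conics, exponential penalty functions, and smoothed sums of distances. It involves no Lipschitz constant, no modulus of strong convexity, and no bound on third derivatives.

3) Convex level sets alone are not enough. Separating hyperplanes locate a set containing a ball of radius $r$, centered within distance $R$, in order $n\log(1+R^2/(nr^2))$ steps and no fewer [16]. For large $n$ this is $R^2/r^2$.

4) The hypothesis of a single cluster of curvatures cannot be relaxed to two. Order $R^2/r^2$ evaluations can be needed even when every level set is an ellipsoid with at most three distinct axis lengths.

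Section 2 defines the class. Section 3 shows that its pointwise condition forces a global shape on level sets, and § 4 uses this shape in an algorithm. Section 5 gives a lower bound and depends only on § 2. Section 6 compares these results with earlier work.

Throughout, $|x|$ is the Euclidean norm, $B$ is the closed unit ball, and $|x|_W$ is the distance from $x$ to a linear subspace $W$. Constants implied by $O(\cdot)$ are absolute.

## 2. Definitions and first consequences

Let $X$ be $\mathbb R^n$ or an open half space, let $f:X\to\mathbb R$ be $C^2$, and let $\kappa\ge1$.

A symmetric matrix $H$ is *$(m,\kappa)$-clustered* iff there are $\sigma\ge0$ and a subspace $T$ of codimension at most $m$ with

$$\sigma|v|^2\le v^THv\le\kappa\sigma|v|^2\quad\text{for all }v\in T.$$

The function $f$ is:

*admissible* iff each level set $L_\phi=\{x\in X:f(x)\le\phi\}$ is convex and closed in $\mathbb R^n$, and each critical point is a global minimizer;

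*$(m,\kappa)$-round*, for an integer $m\ge1$, iff it is admissible and its Hessian is $(m,\kappa)$-clustered at each noncritical point. Both $\sigma$ and $T$ may depend on the point in any way.

An *evaluation* at $x\in X$ returns $f(x)$ and $\nabla f(x)$. At $x\notin X$ it returns the outer normal of $X$.

A *disc* is a Euclidean ball in an affine subspace.

These definitions have the following consequences.

1) *Clustered matrices.* Restriction to a subspace preserves $(m,\kappa)$-clustering. The sum of an $(m,\kappa)$-clustered and an $(m',\kappa)$-clustered matrix is $(m+m',\kappa)$-clustered. By the Courant–Fischer theorem, the eigenvalues $\lambda_1\ge\dots\ge\lambda_d$ of an $(m,\kappa)$-clustered matrix of order $d>m$ satisfy

$$\lambda_{m+1}\le\kappa\sigma\le\kappa\lambda_{d-m}.\tag{2.1}$$

2) *Conics.* The function (1.1) is $(1,1)$-round on the half space $a^Tx<1$. The general conic [3, (2.2)] with a positive definite matrix $A$ is $(1,\kappa)$-round, where $\kappa$ is the condition number of $A$.

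3) *Collinear scalings.* The map $S(w)=x_0+Jw/(1+h^Tw)$ is affine along each direction $v$ with $h^Tv=0$, with velocity $Jv/(1+h^Tw)$. Hence if $f$ has $(m,\kappa)$-clustered Hessians, then $fS$ has $(m+1,\kappa\kappa')$-clustered Hessians, where $\kappa'$ is the condition number of $J^TJ$. The size of $h$ does not enter.

4) *Compositions.* Let $g_1,\dots,g_j$ have $(0,\kappa)$-clustered Hessians, and let $\psi$ be $C^2$ and nondecreasing in each argument. Orthogonally to the $j$ gradients, the Hessian of $\psi(g_1,\dots,g_j)$ is $\sum\partial_i\psi\,\nabla^2g_i$, so it is $(j,\kappa)$-clustered. This covers the penalty function $g_1+\sum_{i>1}e^{tg_i}$ for every $t>0$. Similarly, a monotone change of range increases $m$ by at most one.

5) *Sums of distances.* The Hessian of $\sum_i(\eta^2+|x-p_i|^2)^{1/2}$ is a positive multiple of $I-M$, where $M\ge0$ has trace at most $1$. At most one eigenvalue of $M$ exceeds $\frac12$. This function is therefore $(1,2)$-round for every $\eta>0$ and any number of points $p_i$.

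## 3. Clustered Hessians and round level sets

A convex set which is long in many directions and thin in many others has small curvatures somewhere and large curvatures somewhere. This alone does not contradict roundness, because $\sigma$ may differ at the two places. The first theorem shows that both must occur at one point. Its proof integrates minors of the Hessian.

**THEOREM 1.** *Let $k$ be a positive even integer, and let $\|\cdot\|$ be a norm on $\mathbb R^n$ whose square $q$ is $C^2$ away from $0$, with $(k/2,\kappa)$-clustered Hessian. If $\|v\|\ge\beta|v|$ on one $k$ dimensional subspace $V$, and $\|w\|\le\alpha|w|$ on another such subspace $W$, then*

$$\beta\le2^{14}k^{7/2}\sqrt\kappa\,\alpha.$$

*Proof.* If $V\cap W\ne\{0\}$, then $\beta\le\alpha$. Otherwise set $s=k/2$ and $d=4s$, and restrict $q$ to the $d$ dimensional space $V+W$. By John's theorem [8], there are orthonormal coordinates and a diagonal matrix $A$, with entries $0<a_1\le\dots\le a_d$, for which $u(y)=q(Ay)$ satisfies

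$$|y|^2/d\le u(y)\le|y|^2.$$

The space $V$ meets the span of the last $2s+1$ coordinate vectors nontrivially, and $W$ meets that of the first $2s+1$. Hence

$$\beta/\alpha\le\sqrt d\;a_{2s+1}/a_{2s}.\tag{3.1}$$

For a set $S$ of $j$ indices, $0<j<d$, let $\mu_S$ be the integral over $|y|<1$ of the principal minor of $\nabla^2u$ indexed by $S$. Fix the other coordinates at a value $z\ne0$. On the resulting slice of the ball, $u$ is $C^2$ and convex, so the integral of the minor over the slice is the volume of the image of the slice under the partial gradient [7, § 1.1].

Since $\sqrt u$ has Lipschitz constant at most $1$, this image lies in a ball of radius $2$. If $|z|\le1/(2\sqrt d)$, then $u\le1/(4d)$ at the center of the slice and $u\ge1/d$ on its boundary. For $|\xi|\le1/(2d)$, the function $u-\xi^Ty_S$ then has an interior minimizer on the slice, so $\xi$ lies in the image. Write $\omega_j$ for the volume of the $j$ dimensional unit ball and integrate over $z$ to get

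$$(2d)^{-j}(2\sqrt d)^{-(d-j)}\le\frac{\mu_S}{\omega_j\omega_{d-j}}\le2^j.\tag{3.2}$$

Let $P_j(y)$ be the product of the $j$ largest eigenvalues of the positive semidefinite matrix $\nabla^2q(Ay)=A^{-1}\nabla^2u(y)A^{-1}$. It is at least each principal minor of order $j$, and at most their sum. With $\pi_j=(a_1\cdots a_j)^{-2}$, use (3.2) to get

$$\int P_{2s}\ge\pi_{2s}\,\omega_{2s}^2\,(4d^{3/2})^{-2s}\quad\text{and}\quad\int P_j\le2^{d+j}\pi_j\,\omega_j\omega_{d-j}.$$

By (2.1), the eigenvalues satisfy $\lambda_{s+i}\le\kappa\lambda_{2s+i}$ for $1\le i\le s$. Thus $P_{2s}^2\le\kappa^sP_sP_{3s}$ at each point, an inequality in which $\sigma$ does not appear. The Cauchy–Schwarz inequality gives

$$\Big(\int P_{2s}\Big)^2\le\kappa^s\int P_s\int P_{3s}.$$

Logarithmic convexity of the gamma function gives $\omega_s\omega_{3s}\le\omega_{2s}^2$. Combine these bounds to get

$$\Big(\frac{a_{2s+1}}{a_{2s}}\Big)^{2s}\le\frac{\pi_{2s}^2}{\pi_s\pi_{3s}}\le(2^{20}d^6\kappa)^s.$$

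Now use (3.1) and $d=2k$. □

The following lemma is due to Pukhov [18] and Perel'man [17]. Its short proof is included for completeness.

**LEMMA 1.** *Let $C\subset\mathbb R^n$ be compact and convex with nonempty interior, and let $k\le n$. If no $k$ dimensional disc in $C$ has radius greater than $a$, then $C$ lies within $(k+1)a$ of a subspace of dimension at most $k$.*

*Proof.* Take a $k$ dimensional simplex of greatest volume in $C$, and let $h$ be the least of its heights $h_i$. Its inradius is $(\sum1/h_i)^{-1}\ge h/(k+1)$, so $h\le(k+1)a$. By maximality, no point of $C$ is farther than $h$ from the affine hull of the facet corresponding to $h$. Take the span of the $k$ vertices of this facet. □

From now on, set

$$k=4m+8\quad\text{and}\quad\Gamma=2^{18}k^{11/2}\sqrt\kappa.$$

**THEOREM 2.** *Let $f$ be $(m,\kappa)$-round, let $f(z)<\phi$ for some $z\in X$ with $|z|\le R$, and let $K=L_\phi\cap3RB$. Then there is a $\rho\in(0,R]$ such that $K$ contains a disc of radius $\rho$ and codimension at most $k$, and $K$ lies within $\Gamma\rho$ of a subspace of dimension at most $k$.*

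*Proof.* The case $n\le k$ is trivial, so let $n>k$. Let $a_0\le3R$ be the greatest radius of a $k$ dimensional disc in $K$. By Lemma 1, $K$ lies within $(k+1)a_0$ of a subspace of dimension at most $k$.

Let $c$ be the midpoint between $z$ and the center of this disc, and set $a=a_0/3$. Then $c$ is interior to $L_\phi$, and $c+aB\subset3RB$. Also $L_\phi-c$ contains $aB\cap W$ for some $k$ dimensional subspace $W$.

Let $\nu$ be the Minkowski functional of $L_\phi-c$. Where $\nu(x)>0$, the point $y=c+x/\nu(x)$ has $f(y)=\phi$, so $g=\nabla f(y)\ne0$. Convexity of $L_\phi$ gives $g^T(y-c)>0$. By the implicit function theorem $\nu$ is $C^2$ near $x$, with gradient parallel to $g$. Differentiate $f(c+x/\nu(x))=\phi$ twice along any $v$ with $g^Tv=0$ to get

$$v^T\nabla^2\nu(x)v=\frac{v^T\nabla^2f(y)v}{\nu(x)\,g^T(y-c)}.\tag{3.3}$$

Choose a smooth convex function $\chi$ with $\chi(t)=1$ for $t\le\frac12$ and $\chi(t)=t$ for $t\ge\frac32$. Then $\chi\ge\max(1,t)$, $\chi'\ge0$, and $\chi-t\chi'\ge0$. Set

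$$e(x)=|x|/a\quad\text{and}\quad\theta=e\,\chi(\nu/e).$$

As a function of $(e,\nu)$, $\theta$ is convex and nondecreasing in each argument. As a function of $x$ it is therefore convex. It is also positively homogeneous and at least $\max(e,\nu)$. It equals $e$ where $\nu<e/2$, so it is $C^2$ away from $0$.

Where $\nu>0$, consider directions orthogonal to both $g$ and $x$. Along them the first derivatives of $e$ and $\nu$ vanish, so the second derivative of $\theta^2$ is a nonnegative combination of $|v|^2$ and (3.3). Hence $\nabla^2(\theta^2)$ is $(m+2,\kappa)$-clustered at every $x\ne0$. The norm

$$\|x\|=(\theta(x)^2+\theta(-x)^2)^{1/2}$$

thus satisfies the hypothesis of Theorem 1. Its unit ball $M$ has $c+M\subset K$. On $W$ we have $\nu\le e$, so $\|w\|\le3|w|/a$ there.

Suppose the polar of $M$ contains a $k$ dimensional disc of radius $\beta$. By symmetry it contains the parallel disc centered at $0$, so $\|v\|\ge\beta|v|$ on the span of that disc. Theorem 1 gives

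$$\beta\le\beta_0:=9\cdot2^{14}k^{7/2}\sqrt\kappa/a_0.$$

By Lemma 1, the polar lies within $(k+1)\beta_0$ of a subspace $U$ of dimension at most $k$. Hence $\|x\|\le(k+1)\beta_0|x|$ on $U^\perp$. So $M$ contains a disc in $U^\perp$ of radius $\rho=1/((k+1)\beta_0)\le R$. Finally, $9(k+1)^2\le16k^2$ gives $(k+1)a_0\le\Gamma\rho$. □

For a bounded level set, $R$ can be chosen so that $K=L_\phi$. The factor $\sqrt\kappa$ is necessary, as is shown by an ellipsoid with more than $k$ semiaxes of each of the lengths $1$ and $\kappa^{-1/2}$.

## 4. An algorithm for round functions

The algorithm is given $m$, $\kappa$, a starting point $x_0$, and radii $0<r\le R/2$. Set $\Lambda=\lceil\log_2(R/r)\rceil$. Translate and dilate so that $x_0=0$ and $R=1$, and decrease $r$ to $2^{-\Lambda}$. Set

$$G=64\,\Gamma\sqrt{k\Lambda+1}.$$

Write $K_\phi=L_\phi\cap3B$ for finite $\phi$, and $K_\infty=\overline X\cap3B$. The *level* $\ell(x)$ is $f(x)$ for $x\in X\cap3B$, and $\infty$ otherwise. Each point $x$ supplies a *cut*: a closed half space which contains $K_{\ell(x)}$ and has $x$ on its boundary. Its outer normal is $x$ if $|x|>3$, and otherwise the vector returned by the evaluation. If a zero gradient is returned, the algorithm stops with a minimizer.

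The next definition measures the room around a point while discounting a few thin directions. Let $\mathcal J$ be the compact convex set of symmetric matrices with $0\le J\le I$ and $\det J\ge r^k$. For a compact convex set $C$ and $x\in C$, define

$$\operatorname{dep}_C(x)=\max\{\gamma\in[0,1]:x+\gamma JB\subset C\text{ for some }J\in\mathcal J\}.$$

This *depth* increases with $C$. It is concave in $x$, because $(1-t)\gamma J+t\gamma'J'$ is $(1-t)\gamma+t\gamma'$ times a member of $\mathcal J$. The set

$$C[\gamma]=\{x\in C:\operatorname{dep}_C(x)\ge\gamma\}$$

is therefore compact and convex. The *thickness* $\tau(\phi)$ is the greatest depth of a point in $K_\phi$. It is nondecreasing in $\phi$.

**LEMMA 2.** *Let $f$ be $(m,\kappa)$-round, and suppose $f<\phi<\infty$ on a ball $z+rB\subset X$ with $|z|\le1$. Then $\tau(\phi)\ge r$, $\tau(\infty)=1$, and $K_\phi$ lies within $2\Gamma\tau(\phi)$ of a subspace of dimension at most $k$.*

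*Proof.* Take $J=I$ for the first two statements, noting that $K_\infty$ contains a unit ball. For the third, let the disc of Theorem 2 have radius $\rho\le1$ and be parallel to $U^\perp$. Let $J$ act as $1$ on $U^\perp$ and as $r$ on $U$. The Minkowski average of the disc and $z+rB$ contains a translate of $\frac12\rho JB$, so $\tau(\phi)\ge\rho/2$. □

The basic subroutine is a center of gravity method with a Gaussian weight. It searches a tube around a subspace $W$.

**ALGORITHM 1 (a search of $Z$ with margin $\gamma$).**

*Input:* A subspace $W$, a number $\gamma\in[r/3,1]$, and a set $Z$ which is $\mathbb R^n$ or a closed half space.

Let $S$ act as $1$ on $W$ and as $\gamma$ on $W^\perp$. Let $\mu$ be the distribution of $S\xi$, where $\xi$ is standard Gaussian. Obtain

$$N=\lceil C_0(G^2+(k+\dim W)\Lambda)\rceil$$

cuts, each at the centroid of $\mu$ restricted to $Z$ and to the earlier cuts of this search. Return a point $v$ of least level among these centroids, and the intersection $P$ of $3B$ with the $N$ cuts.

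**LEMMA 3.** *For a large enough absolute constant $C_0$, the output satisfies $v\in Z$, $K_{\ell(v)}\subset P$, and*

$$|x|_W>15G\gamma\quad\text{for all }x\in Z\cap P[\gamma].$$

*Proof.* The first two statements are immediate. The third uses two known facts. A half space containing the centroid of a log-concave probability density has probability at least $1/e$ [14, Lemma 5.12]. Under a centered Gaussian, an intersection of slabs symmetric about $0$ has probability at least the product of their probabilities [19].

By the first fact, the part $Y$ of $Z$ inside all the cuts has $\mu(Y)\le(1-1/e)^N$.

Suppose that $x\in Z$, that $x+\gamma JB\subset P$ with $J\in\mathcal J$, and that $|x|_W\le15G\gamma$. Then $\zeta=|S^{-1}x|$ satisfies $\zeta^2\le225G^2+9$. Let $g_1,\dots,g_N$ be the normals of the cuts, set $g_0=S^{-2}x$, and define

$$E=\{y:|g_i^Ty|\le\gamma|Jg_i|\text{ for }0\le i\le N\}.$$

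Then $x+E$ lies inside all the cuts. By the second fact, $\gamma J\xi\in E$ with probability at least $0.68^{N+1}$.

Since $|S^{-1}y|\le|(\gamma J)^{-1}y|$, the density of $\mu$ is at least $\det(\gamma J)/\det S\ge\gamma^{\dim W}r^k$ times that of $\gamma J\xi$. For $y\in E$ we have $|g_0^Ty|\le\zeta$, so the density of $\mu$ at $x+y$ is at least $e^{-\zeta-\zeta^2/2}$ times its density at $y$. By symmetry, at least half the measure of $E$ lies in $Z-x$. Therefore

$$(1-1/e)^N\ge\mu(Y)\ge\tfrac12e^{-\zeta-\zeta^2/2}\,\gamma^{\dim W}r^k\,0.68^{N+1}.$$

Since $0.68>1-1/e$, this is false for large $C_0$. □

A search copes with the thin directions of a level set, but not with long directions missing from $W$. The level set may be a needle whose tip alone is near $W$, and whose axis is almost orthogonal to every gradient seen so far. The next algorithm amplifies this weak information by visiting higher level sets.

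For a nonempty compact convex set $Q$ disjoint from $W$, let $p(Q)$ be the unit vector along the shortest vector in the projection of $Q$ on $W^\perp$. Then

$$p(Q)^Tx\ge\min_{y\in Q}|y|_W\quad\text{for all }x\in Q.\tag{4.1}$$

**ALGORITHM 2 (a round).**

*Input:* A subspace $W$ and a number $\gamma\in[r,\frac12]$.

*Step 0.* Search $\mathbb R^n$ with margin $\gamma$ to get $P$. Let $b$ be a point of least level among all those tried so far, including earlier rounds, and record it. Set $\phi=\ell(b)$, $\delta=\gamma$, and $p=p(P[\gamma])$.

While $2G\delta\le3$:

*Step 1.* Search $Z=\{x:p^Tx\ge G\delta\}$ with margin $\delta/3$ to get $v$ and a new $P$. Record $v$.

*Step 2.* Apply the first of these rules which fits.

(a) If $\ell(v)\le\phi$, change nothing.

(b) If some $a\in P[\delta]$ has $|a|_W\le G\delta$, set $p=p(Z\cap P[\delta/3])$.

(c) Otherwise, set $\phi=\ell(v)$ and $p=p(P[\delta])$.

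*Step 3.* Double $\delta$.

*Comment.* Each set to which $p(\cdot)$ is applied is disjoint from $W$, by Lemma 3 or by the failure of the test in (b). The round ends at once if such a set is empty. Rule (b) doubles the component along $p$ of an unknown target point. Rule (c) replaces this target by the deepest point of a higher level set.

Call a point $v$ *remote* from $W$ iff $\ell(v)<\infty$ and $|v|_W\ge\frac18G\,\tau(\ell(v))$.

**LEMMA 4.** *Suppose that $\tau(\infty)=1$, and that the point $b$ of Step 0 satisfies $\gamma\le\tau(\ell(b))\le2\gamma$. Then the round records a point remote from $W$.*

*Proof.* Assume that it does not. After Step 0, a deepest point $c$ of $K_\phi$ lies in $P[\gamma]$. Lemma 3 and (4.1) give $15G\gamma<p^Tc\le3$. Hence $\tau(\phi)<1$, so $\phi$ is finite and $b\in K_\phi$. Since $b$ is not remote, $|b|_W\le G\gamma/2$. Since $\phi$ never decreases, $b$ remains in $K_\phi$.

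The following statement holds after Step 0:

$$(\mathcal I)\qquad\text{some }c\in K_\phi\text{ has }\;p^Tc\ge G\max\{2\delta,\tau(\phi)/2\}.$$

It implies $2G\delta\le3$, because $|c|\le3$. It therefore suffices to show that Steps 1–3 are completed and preserve $(\mathcal I)$, since $\delta$ cannot double forever.

Assume $(\mathcal I)$ and write $D=G\delta$. The point $v$ of Step 1 has $|v|_W\ge p^Tv\ge D$. Hence

$$\tau(\ell(v))>8\delta.\tag{4.2}$$

For finite $\ell(v)$ this holds because $v$ is not remote. For $\ell(v)=\infty$ it holds because $8\delta\le12/G<1$. Let $p'$ denote the vector $p$ after Step 2.

In case (a), (4.2) gives $\tau(\phi)>8\delta$. So $p^Tc\ge G\tau(\phi)/2>4G\delta$, and $(\mathcal I)$ survives the doubling of $\delta$.

In case (b), $c\in K_\phi\subset P$. Set

$$t=\frac{2D}{p^Tc+D}\le\frac23\quad\text{and}\quad x=(1-t)a+tc.$$

Then $p^Tx\ge-(1-t)D+t\,p^Tc=D$, and concavity gives $\operatorname{dep}_P(x)\ge\delta/3$. Thus $x\in Z\cap P[\delta/3]$, and Lemma 3 with (4.1) gives $p'^Tx>5D$. Since $p'^Ta\le D$, it follows that $p'^Tc\ge4D/t\ge2p^Tc$. So $(\mathcal I)$ survives with the same $c$.

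In case (c), let $c'$ be a deepest point of $K_{\ell(v)}\subset P$, and write $\tau'=\tau(\ell(v))$. Set $t=\delta/\tau'$ and $x=(1-t)b+tc'$. By concavity $x\in P[\delta]$. The test in (b) failed, so (4.1) gives $p'^Tx>D$. Since $p'^Tb\le D/2$, it follows that

$$p'^Tc'\ge\frac{D}{2t}=\frac{G\tau'}2>4G\delta.$$

So $(\mathcal I)$ holds with $c'$ and the new values of $\phi$ and $\delta$. □

**ALGORITHM 3.**

*Input:* $m$, $\kappa$, $x_0$, $R$ and $r$, normalized as above.

For each $j$ from $1$ through $\Lambda$, set $W=\{0\}$ and do the following $k\Lambda^2+1$ times: perform a round with $\gamma=2^{-j}$, and then replace $W$ by the span of $W$ and the points recorded in that round.

Return a point $b$ of least level among all those tried.

**THEOREM 3.** *Let $f$ be $(m,\kappa)$-round, let $0<r\le R/2$, and let $\Lambda=\lceil\log_2(R/r)\rceil$. In every dimension $n$, Algorithm 3 makes*

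$$O(\kappa\,m^{13}\Lambda^5+m^2\Lambda^8)$$

*evaluations. Its output satisfies*

$$f(b)\le\max_{|x-z|\le r}f(x)\tag{4.3}$$

*for every $z$ with $|z-x_0|\le R$ and $z+rB\subset X$.*

*Proof.* Each round makes at most $\Lambda+1$ searches and records as many points. So there are $O(k\Lambda^4)$ searches in all, and $\dim W=O(k\Lambda^3)$. Each search makes $O(\kappa k^{12}\Lambda+k\Lambda^4)$ evaluations. This gives the stated count.

Suppose (4.3) fails for some $z$. Then Lemma 2 applies to every finite level encountered. We show by induction that after stage $j$, the best point $b$ so far has

$$\tau(\ell(b))<2^{-j}.\tag{4.4}$$

For $j=\Lambda$ this contradicts $\tau(\ell(b))\ge r$.

Throughout stage $j$ we have $\tau(\ell(b))\le2^{1-j}$, by induction or, for $j=1$, because $\tau\le1$. If (4.4) fails, then Lemma 4 applies to every round of the stage. Choose one remote point from each of its $k\Lambda^2+1$ rounds.

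The thickness at the level of a remote point is at least $r$ and at most $24/G<1$. So one of the $\Lambda$ intervals $[2^{-i},2^{1-i})$ contains these thicknesses for $N=k\Lambda+1$ of the chosen points. Call them $v_1,\dots,v_N$, in the order found. Let $\phi$ be the greatest of their levels, and set $\tau=\tau(\phi)$.

Each $v_i$ was remote from a subspace containing its predecessors. Its distance from their span is therefore at least $G\tau/16=4\Gamma\tau\sqrt N$. The product of the singular values of the matrix $[v_1,\dots,v_N]$ is the product of these distances.

All the $v_i$ lie in $K_\phi\subset3B$, so every singular value is at most $3\sqrt N$. By Lemma 2, all but the largest $k$ are at most $2\Gamma\tau\sqrt N$. Hence

$$(4\Gamma\tau\sqrt N)^N\le(3\sqrt N)^k(2\Gamma\tau\sqrt N)^{N-k}.$$

This gives $2^N\le(3/(2\Gamma\tau))^k\le r^{-k}=2^{k\Lambda}$, contrary to $N=k\Lambda+1$. So (4.4) holds. □

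**COROLLARY 1.** *Let $f:\mathbb R^n\to\mathbb R$ be convex and $(m,\kappa)$-round, with a minimizer $x_*$ within $R$ of $x_0$. For $0<\varepsilon\le\frac12$, the count in Theorem 3 with $\Lambda=\lceil\log_2(1/\varepsilon)\rceil$ suffices to get*

$$f(b)-f(x_*)\le\varepsilon\Big(\max_{|x-x_0|\le2R}f(x)-f(x_*)\Big).$$

*Proof.* Take $z=x_*$ and $r=\varepsilon R$ in (4.3), and use convexity along rays from $x_*$. □

## 5. A lower bound

When the Hessian lies between $\sigma I$ and $\kappa\sigma I$ for one constant $\sigma>0$, accelerated algorithms need order $\sqrt\kappa$ evaluations per digit. No such acceleration is possible for round functions.

**THEOREM 4.** *Let $\kappa\ge4$, let $N=\lfloor\frac\kappa3\ln(R^2/(\kappa r^2))\rfloor\ge1$, and let $n>N$. For each deterministic algorithm which makes fewer than $N$ evaluations, there is a $(1,\kappa)$-round $C^\infty$ function on $\mathbb R^n$ for which its output violates (4.3). Each level set with more than one point is an ellipsoid with at most three distinct axis lengths. This holds even if evaluations return derivatives of all orders.*

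*Proof.* Take $x_0=0$ and $R=1$. Count the output as the $N$th point tried, adding evaluations if necessary. Set

$$s_i=(1-2/\kappa)^i\quad\text{and}\quad c_i=\Big(\frac{2s_{i-1}}{\kappa-1}\Big)^{1/2}.$$

Since $-\ln(1-2/\kappa)\le3/\kappa$, we have $s_N\ge\kappa r^2$. Let $\omega$ be smooth and nondecreasing, with $\omega=0$ on $(-\infty,-1]$ and $\omega=\kappa-1$ on $[0,\infty)$. For orthonormal vectors $e_1,\dots,e_N$, define

$$F(x,t)=|x|^2+\sum_{i=1}^N\omega(t-i)(e_i^Tx-c_i)^2-1-\frac{s_N(N-t)}{2N}.$$

Since $\partial_tF\ge s_N/(2N)$, the equation $F(x,-f(x))=0$ defines a smooth function $f$ on $\mathbb R^n$, with $L_{-t}=\{x:F(x,t)\le0\}$.

The matrix $\nabla_x^2F$ has at most three distinct eigenvalues, all in $[2,2\kappa]$. Orthogonally to $\nabla f$, the Hessian of $f$ is $\nabla_x^2F/\partial_tF$. A critical point $x$ of $f$ minimizes $F(\cdot,-f(x))$, so all lower level sets are empty. Hence $f$ is $(1,\kappa)$-round and has level sets of the stated kind.

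For each $i$,

$$\min_\xi\,[\xi^2+(\kappa-1)(\xi-c_i)^2]=2s_{i-1}/\kappa=s_{i-1}-s_i.\tag{5.1}$$

So the minimum of $F(\cdot,N)$ is $-s_N$. The set $L_{-N}$ lies in $B$ and contains a ball of radius $(s_N/\kappa)^{1/2}\ge r$.

When the algorithm presents its $i$th point $x_i$, choose $e_i$ orthogonal to $x_i,e_1,\dots,e_{i-1}$. Use (5.1) to get

$$F(x_i,i)\ge(1-s_{i-1})+2s_{i-1}-1-s_N/2>0.$$

Thus $f>-i$ near $x_i$. For $t\le i$, $F$ does not involve $e_{i+1},\dots,e_N$. The values of $f$ near $x_i$ are therefore already determined, and later choices are consistent with the answer given. Finally $f(x_N)>-N$, which violates (4.3). □

**COROLLARY 2.** *For fixed $m$, $\kappa\ge4$ and $r\le R/\kappa$, the least number of evaluations with which a deterministic algorithm can ensure (4.3), for all $(m,\kappa)$-round functions in all dimensions, is $\Omega(\kappa\Lambda)$ and $O(\kappa\Lambda^5+\Lambda^8)$.*

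*Proof.* Use Theorems 3 and 4, with $R^2/(\kappa r^2)\ge R/r$. □

**COROLLARY 3.** *For $r\le R/4$ and large $n$, a deterministic algorithm needs at least $\lfloor R^2/(3er^2)\rfloor$ evaluations to ensure (4.3) for all admissible functions whose level sets are ellipsoids with at most three distinct axis lengths.*

*Proof.* Take $\kappa=R^2/(er^2)$ in Theorem 4. □

In this example the axes form two clusters, with at most one axis between them. By contrast, conjugate gradients minimize a quadratic with three distinct eigenvalues in three steps.

## 6. Summary and conclusions

One feature of conic functions has been isolated: at each point, their curvature is nearly the same in all but a few directions. Theorems 1 and 2 show that, for admissible functions, this pointwise property controls whole level sets. Theorem 3 converts that control into an evaluation bound which is independent of dimension and polylogarithmic in accuracy. Theorem 4 shows that its factor $\kappa$ is necessary for deterministic algorithms.

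The exponents of $m$ and $\Lambda$ are not claimed to be sharp. Algorithm 3 needs upper bounds on $m$ and $\kappa$. It treats Gaussian centroids and convex programs as exactly computable, and no bound on arithmetic cost is asserted. It uses only gradient directions and comparisons of function values, so it is invariant under monotone changes of range. It is not itself invariant under collinear scalings, though consequence 3) of § 2 shows how little they affect its bound.

Davidon [3] proved finite termination on conics, and Sorensen [20] proved local superlinear convergence for a collinear scaling algorithm. Global results which exploit a favorable spectrum or few pieces assume uniform bounds. Doikov, Stich and Jaggi [4] remove the largest eigenvalues from gradient rates, using Hessian information and a bound on third derivatives. Kelner et al. [9] treat several curvature scales on fixed orthogonal subspaces. Lin and Zhang [12] treat convex functions with finitely many smooth pieces and quadratic growth. Gladin [6] adapts cutting planes to gradients with low dimensional structure. I know of no earlier dimension-free polylogarithmic bound for the present class, even for its convex members.

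Cohen et al. [2] exploit essentially the Hessian structure in consequence 5) of § 2 to compute geometric medians in nearly linear time. Their algorithm uses the explicit sum and has a better power of the logarithm. Theorem 3 shows that a polylogarithmic number of evaluations follows from the Hessian structure alone.

The closest antecedent of Theorem 2 is the work of Kovalev and Maldonado [10], who relate pointwise well conditioned Hessians of convex functions to round sections, with no exceptional directions. The criterion (4.3) is the geometric one underlying Nesterov's analysis of quasiconvex minimization [15]. Algorithm 1 adapts Levin's center of gravity method [11], and centroids under log-concave weights have been used in learning theory [5].
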